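# A Sum-of-Squares Proof of the Variance Formulae for Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

*AMS Subject classification:* 60J05, 60F05.
*Keywords:* Markov chains, asymptotic variance, autocovariance, spectral measure, reversibility

**Abstract.** Consider a square-integrable, mean-zero function of a stationary, reversible, φ-irreducible, aperiodic Markov chain. Häggström and Rosenthal proved that its limiting variance, its autocovariance series and its spectral variance have a common value in $[0,\infty]$. We give a short proof, based on writing $(1+\lambda)/(1-\lambda)$ as a sum of squares of polynomials. The finite and infinite cases are treated together, and the spectrum is never divided into parts.

## 1 Introduction

The asymptotic variance of a Markov chain average can be written as a limit $A$ of normalised variances, as a series $B$ of autocovariances, or, for reversible chains, as a spectral integral $C$. For square-integrable functions of reversible ergodic chains, Kipnis and Varadhan [5] obtained a central limit theorem with variance $C$ when $C<\infty$. In the same setting, Häggström and Rosenthal [4, Theorem 4] showed that $A=B=C$, infinite values included. Brown, Rosenthal and Zhou [1] recently used this equality in settling the open problems of [4].

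The obstacle to a direct proof is that the autocovariances may change sign and need not be absolutely summable. The proof in [4] first compares $A$ and $B$ along odd indices, and then removes the parity restriction. To compare $B$ and $C$, it excludes spectral atoms at $\pm1$ and applies different convergence theorems on $[-1,0]$ and $(0,1]$. Salmon and Rosenthal [9, Section 3] also exclude the eigenvalues $\pm1$ and divide the spectrum. Longla [6, Lemma 1] assumes there are no atoms at $\pm1$, and compares $A$ and $C$ using both dominated convergence and Fatou's lemma.

This note replaces all of that spectral analysis by the termwise integration of one nonnegative series,

$$\frac{1+\lambda}{1-\lambda}\;=\;\sum_{j=0}^\infty\big(\lambda^j+\lambda^{j+1}\big)^2 .$$

The idea closest to ours is Geyer's grouping of adjacent autocovariances into nonnegative pairs [3, Theorem 3.1], which is also used in [4]. We use overlapping triples instead, for a reason explained in Remark 6. The other two ingredients are standard: an approximation by bounded functions, and the passage from $B$ to $A$ by Cesàro means (see e.g. [1, equation (18)]).

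Section 2 fixes notation, Section 3 states the theorem, and Section 4 contains its complete proof. Section 5 is a supplement on the role of ergodicity.

## 2 Notation and Background

Throughout, $\{X_n\}$ is a stationary Markov chain on $(\mathcal X,\mathcal F)$ whose kernel $P$ is reversible with respect to the stationary distribution $\pi$. Thus $P$ is a self-adjoint contraction on $L^2(\pi)$, whose inner product and norm we write as $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

As in [4], *ergodic* means φ-irreducible and aperiodic. Here φ-irreducibility asks for a nonzero σ-finite measure $\phi$ such that every set of positive $\phi$-measure can be reached from every state. Aperiodicity asks that there be no $d\ge2$ disjoint measurable sets, of positive $\pi$-measure, each of whose points leads with probability one into the next set, cyclically. The basic convergence theorem for ergodic chains [7, Theorem 4] states that

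$$\lim_{k\to\infty}\ \sup_{S\in\mathcal F}|P^k(x,S)-\pi(S)|=0\qquad\text{for $\pi$-a.e. }x. \tag{1}$$

**Remark 1.** Property (1) is part of the background of [4]. It is proved in [7] for countably generated $\mathcal F$. We use it only for Lemma 5, and Section 5 also derives that lemma directly from the definitions, for arbitrary $\mathcal F$.

Fix a real function $h$ with $\pi(h)=0$ and $\pi(h^2)<\infty$, and put $\gamma_k=\mathbf E[h(X_0)h(X_k)]=\langle h,P^kh\rangle$. The spectral theorem [8, Theorem 12.23] provides a finite positive measure $\mathcal E_h$ on $[-1,1]$ such that

$$\gamma_k=\int_{[-1,1]}\lambda^k\,\mathcal E_h(d\lambda),\qquad k\ge0. \tag{2}$$

Set

$$A_n=\frac1n\mathbf{Var}\Big(\sum_{i=1}^n h(X_i)\Big),\qquad B_n=\gamma_0+2\sum_{k=1}^n\gamma_k .$$

The three variance expressions are

$$A=\lim_{n\to\infty}A_n,\qquad B=\lim_{n\to\infty}B_n,\qquad C=\int_{[-1,1]}\frac{1+\lambda}{1-\lambda}\,\mathcal E_h(d\lambda),$$

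where the integrand is taken to be $+\infty$ at $\lambda=1$.

## 3 Equality of the Variance Expressions

The result to be proved is Theorem 4 of [4].

**Theorem 2.** *Let $P$ be reversible and ergodic, and let $\pi(h)=0$ and $\pi(h^2)<\infty$. Then the limits $A$ and $B$ exist in $[0,\infty]$, and $A=B=C$.*

The proof is in Section 4. The same calculation describes what happens without ergodicity. Since $P$ is a contraction, $\gamma_{2m}=\|P^mh\|^2$ decreases to a limit $\ell\ge0$.

**Proposition 3.** *Let $P$ be reversible, not necessarily ergodic, and let $\pi(h)=0$ and $\pi(h^2)<\infty$. Then $B_n-(-1)^n\ell\to C$, and $A=C$. In particular, $B$ exists if and only if $\ell=0$ or $C=\infty$, and it then equals $C$.*

Much of this is known. The equality $A=C$ for φ-irreducible reversible chains is [9, Theorem 3.1], and the effect on $B$ of an atom at $-1$ is discussed in [9] and in the introduction of [2].

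**Example 4** ([4, Example 5]). Let the chain alternate deterministically between $-1$ and $1$, and let $h(x)=x$. Then $\ell=1$ and $A=C=0$, while $B_n=(-1)^n$ has no limit. ∎

## 4 Proof of Theorem 2

Ergodicity enters only through the following lemma.

**Lemma 5.** *Under the hypotheses of Theorem 2, $\gamma_k\to0$.*

*Proof.* If $g$ is bounded and $\pi(g)=0$, then $\|P^kg\|\to0$ by (1) and bounded convergence. Such a $g$ can be chosen arbitrarily close to $h$ in $L^2(\pi)$, by truncating $h$ and subtracting the mean. Since $\|P^kh\|\le\|h-g\|+\|P^kg\|$, it follows that $\|P^kh\|\to0$. Finally, $|\gamma_k|\le\|h\|\,\|P^kh\|$. ∎

*Proof of Theorem 2.* For every $\lambda\in[-1,1]$,

$$\frac{1+\lambda}{1-\lambda}\;=\;\sum_{j=0}^\infty\big(\lambda^j+\lambda^{j+1}\big)^2. \tag{3}$$

Indeed, for $|\lambda|<1$ the series is geometric with sum $(1+\lambda)^2/(1-\lambda^2)$. Both sides are $0$ at $\lambda=-1$, and both are $\infty$ at $\lambda=1$.

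The terms of (3) are nonnegative, so we may integrate term by term. By (2),

$$C\;=\;\sum_{j=0}^\infty\big(\gamma_{2j}+2\gamma_{2j+1}+\gamma_{2j+2}\big).$$

The first $m$ terms of this series add up to $\gamma_0+2\gamma_1+\dots+2\gamma_{2m-1}+\gamma_{2m}$. In other words,

$$B_{2m-1}+\gamma_{2m}\;=\;B_{2m}-\gamma_{2m}\;\longrightarrow\;C. \tag{4}$$

By Lemma 5, $B_n\to C$.

Next, adding $h(X_{n+1})$ to $\sum_{i=1}^nh(X_i)$ changes the variance by $\gamma_0+2(\gamma_1+\dots+\gamma_n)=B_n$. Hence

$$A_n=\frac{B_0+\dots+B_{n-1}}{n}. \tag{5}$$

Averaging preserves a limit, whether finite or $+\infty$, so $A_n\to C$ as well. ∎

**Remark 6.** Geyer's pairs $\gamma_{2j}+\gamma_{2j+1}$ correspond to the series $\sum_j(\lambda^{2j}+\lambda^{2j+1})$. This equals $1/(1-\lambda)$ except at $\lambda=-1$, so its use requires separate attention to a possible atom there. Identity (3) has no exceptional point. Consequently (4) holds for every reversible chain, and nothing about $\mathcal E_h$ is needed beyond (2). In operator form, the series obtained above reads

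$$C=\sum_{j=0}^\infty\|P^j(h+Ph)\|^2 .$$

## 5 What Is Ergodicity Needed For?

We first read off what remains true when ergodicity is dropped.

*Proof of Proposition 3.* Neither (4) nor (5) used ergodicity. Since $\gamma_{2m}\to\ell$, relation (4) says that $B_n-(-1)^n\ell\to C$, which also gives the criterion for $B$ to exist. The averages of $(-1)^n\ell$ tend to $0$, so (5) gives $A_n\to C$. ∎

Thus ergodicity serves only to make $\ell=0$. As promised in Remark 1, this can be checked without the convergence theorem (1). The argument is of the usual kind: a nonconstant function fixed by $P^2$ forces either a 2-cycle or two disjoint absorbing sets (cf. [9, Proposition 3.3]).

*Second proof of Lemma 5.* As $m,n\to\infty$,

$$\|P^{2m}h-P^{2n}h\|^2=\gamma_{4m}-2\gamma_{2m+2n}+\gamma_{4n}\;\longrightarrow\;\ell-2\ell+\ell=0 .$$

So $P^{2m}h$ converges in $L^2(\pi)$ to some $g$ with $P^2g=g$ and $\pi(g)=0$. Since $\|P^kh\|$ is nonincreasing and $|\gamma_k|\le\|h\|\,\|P^kh\|$, it suffices to show that $g=0$.

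Suppose not. Then both $\{g>0\}$ and $\{g\le0\}$ have positive $\pi$-measure. Let $V$ be either of these sets, and define

$$D_i=\{x:\ P^{2n+i}(x,V)=1\text{ for all }n\ge0\},\qquad i=0,1 .$$

We have $D_0\subseteq V$. Also $\pi(D_0)=\pi(V)>0$, because for every $n$,

$$\mathbf E\big[(g(X_{2n})-g(X_0))^2\big]=2\|g\|^2-2\langle g,P^{2n}g\rangle=0 .$$

The Chapman–Kolmogorov equations give $P(x,D_1)=1$ for $x\in D_0$, and $P(x,D_0)=1$ for $x\in D_1$. By aperiodicity, $D_0$ and $D_1$ must intersect. A chain started in $D_0\cap D_1$ stays there, and so never reaches $V^c$. By φ-irreducibility, $\phi(V^c)=0$. Applying this to both choices of $V$ gives $\phi(\mathcal X)=0$, a contradiction. ∎

## References

[1] A. Brown, J.S. Rosenthal, and Q. Zhou (2026), Markov chain CLTs: resolving open problems. arXiv:2609.07819.

[2] G. Deligiannidis, M. Peligrad, and S. Utev (2015), Asymptotic variance of stationary reversible and normal Markov processes. Electron. J. Probab. **20**, no. 20, 1–26.

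[3] C.J. Geyer (1992), Practical Markov chain Monte Carlo. Stat. Sci. **7**, 473–483.

[4] O. Häggström and J.S. Rosenthal (2007), On variance conditions for Markov chain CLTs. Elect. Comm. in Probab. **12**, 454–464.

[5] C. Kipnis and S.R.S. Varadhan (1986), Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Comm. Math. Phys. **104**, 1–19.

[6] M. Longla (2017), Remarks on limit theorems for reversible Markov processes and their applications. arXiv:1310.8239.

[7] G.O. Roberts and J.S. Rosenthal (2004), General state space Markov chains and MCMC algorithms. Prob. Surveys **1**, 20–71.

[8] W. Rudin (1991), Functional Analysis, 2nd ed. McGraw-Hill, New York.

[9] G.T. Salmon and J.S. Rosenthal (2024), Comparing the efficiency of general state space reversible MCMC algorithms. arXiv:2408.04155.
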